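\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Smoothness thresholds for drift estimation in stable SDE\\ with unknown scale and index below one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
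We study minimax estimation of $\theta$ in $dX_t=\theta a(X_t)dt+\sigma(X_{t-})dZ_t$ from $n$ equidistant observations on $[0,1]$. Here $Z$ is symmetric $\al$-stable with known $\al\in(0,1)$, $a$ is a known Lipschitz function, $\sigma$ is an unknown $\zeta$-H\"older function, and both are bounded and separated from zero. If $\theta$ may be arbitrarily close to $0$, we prove that all estimators lose a power of $n$ against the parametric rate $n^{1/\al-1/2}$ if and only if $\zeta<\al/4$. If $\theta$ is separated from $0$, this happens if and only if $\zeta<(3\al-2)/4$, and on an explicit interval below this threshold the minimax rate is $n^{2(1-\al+\zeta)/\al+o(1)}$. The lower bounds come from an example in which a scale coefficient, built from fractional noise with Hurst index $\al$, is statistically indistinguishable from an additional drift, although the jump law is symmetric at every point.
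\end{abstract}

\section{Introduction}

This paper is concerned with estimating the parameter $\theta\in\Theta$ in the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=\theta a(X_t)\,dt+\sigma(X_{t-})\,dZ_t,\qquad X_0=x_0,
\end{equation}
from the sample $(X_{k/n})_{k=0}^n$. The noise $Z$ is symmetric $\al$-stable, and the scale coefficient $\sigma$ is an unknown function of the state, H\"older continuous with exponent $\zeta$.

For a much wider class of drifts and noises, Kulyk and Masuda \cite{KM} proved that the least absolute deviation (LAD) estimator is asymptotically mixed normal. For our sampling scheme its rate is
$$
r_n=n^{1/\al-1/2},
$$
which is optimal already for constant and known $\sigma$. The LAD estimator makes no use of $\sigma$, but the sampling condition of \cite{KM} requires $\zeta>\al/2$. We ask how far this requirement can be lowered when every estimator is allowed.

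One may expect that it can be dropped. Multiplication by $\sigma(X_{t-})$ keeps the jumps symmetric, and the conditionally stable approximation used in \cite{KM} has a median which does not depend on $\sigma$. Our goal is to show that for $\al<1$ there is nevertheless a barrier, and to locate it. Under Assumption \ref{A} below, with rates understood uniformly over $\Theta$ and a H\"older ball, the results are as follows.
\begin{itemize}
\item If $0\in\overline\Theta$, the critical smoothness is $\al/4$. Above it an explicit one-step correction of the LAD estimator attains $r_n$. Below it every estimator loses a power of $n$.
\item If $0\notin\overline\Theta$, a power of $n$ is lost exactly when $\zeta<(3\al-2)/4$. We determine this power for $\zeta$ close to the threshold, and for all $\zeta$ when $\al\le7/10$.
\item The loss also occurs for multi-parameter drifts which are linear in $\theta$, Lipschitz in $x$, and not identically zero at $x_0$ (Corollary \ref{c1}). This covers the Ornstein--Uhlenbeck drift.
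\end{itemize}

The barrier comes from a second-order effect. For $\al<1$ the drift can carry the process through many oscillations of $\sigma$ between two observations. These average out to first order, while their interaction with the jumps leaves a small asymmetry. If the oscillations have the spectrum of fractional noise with Hurst index $\al$, this asymmetry is exactly a translation.

Drift estimation at the rate $r_n$ by stable quasi-likelihood was developed, with a parametric scale coefficient, in \cite{Mas19} and \cite{CG}. The lower bounds known to us are the local asymptotic (mixed) normality results for parametric models, see \cite{IKM}, \cite{CGN}, and they give $r_n$. To our knowledge, a loss of rate caused by an unknown function $\sigma(x)$ has not been described before. Our method of testing one distribution against a mixture of rough perturbations goes back, for functional estimation, to \cite{BR}; see \cite{RTLV} for semiparametric models. The closest analogue is \cite{WBCL}, where a rough regression function imitates additional variance. Those papers treat independent observations. Here the mixture is a jump process in a random environment, and the likelihood is not explicit. We also borrow the use of correctors from homogenization theory \cite{BLP}, and the idea of matching characteristic functions on a window of frequencies from \cite{JR}.

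\medskip

The model is specified in Section \ref{s2}, and the results are stated in Section \ref{s3}. Section \ref{s4} constructs the example. Section \ref{s5} analyses the estimators and completes the proofs. Two analytic lemmas are proved in Appendix \ref{sA}.

\paragraph{Conventions.}
The letters $C,c$ stand for positive constants which do not depend on $n$, on the starting point, or on $(\theta,\sigma)$ in the class considered. We write $[F]_\zeta=\sup_{x\ne y}|F(x)-F(y)|/|x-y|^\zeta$ and $\hat f(\xi)=\int e^{i\xi z}f(z)dz$. The Kullback--Leibler divergence is denoted by $\KL$, and $H^s$ is the $L^2$-Sobolev space. Throughout, $n$ is sufficiently large.

\section{Setup and assumptions}\label{s2}

For $\zeta\in(0,1]$ and $M\ge1$, let $\Sigma(\zeta,M)$ be the set of functions $\sigma$ with $M^{-1}\le\sigma\le M$ and $[\sigma]_\zeta\le M$.

\begin{asm}[Noise, drift and parameters]\label{A}\indent
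\begin{enumerate}
\item $Z$ is a L\'evy process with $\E e^{i\xi Z_t}=e^{-t|\xi|^\al}$, where $\al\in(0,1)$ is known.
\item The function $a$ is known, Lipschitz and bounded, and $\inf a>0$.
\item $\Theta$ is a bounded open interval, and $\sigma$ ranges over $\Sigma(\zeta,M)$. The constant $M$ is such that $a\in\Sigma(\zeta,M_0)$ for some $M_0<M$; for $a\equiv1$ this means $M>1$.
\end{enumerate}
\end{asm}

For a Lipschitz drift and $\sigma\in\Sigma(\zeta,M)$, the martingale problem for \eqref{sde} is well posed, and the unique weak solution is a Feller process \cite[Theorem 3.1 and Proposition 3.1]{Kul}. We denote the law of the sample by $\P^n_{\theta,\sigma}$. A rate $\rho_n$ is \emph{attainable} if there are estimators $\hat\theta_n$ with
$$
\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta,\ \sigma\in\Sigma(\zeta,M)}\P^n_{\theta,\sigma}\big(\rho_n|\hat\theta_n-\theta|>R\big)=0.
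$$
The cost of not knowing $\sigma$ is measured by the \emph{loss exponent}
$$
\mathfrak d=\inf\{d\ge0:\ n^{-d}r_n\text{ is attainable}\}.
$$

In Section \ref{s54} we reduce everything to the case $a\equiv1$, $x_0=0$. In that case we work with $Y_t=n^{1/\al}X_{t/n}$, which is observed at $t=0,\dots,n$ and has the generator $\vt\partial_y+\lambda(y)\Lambda$. Here
$$
\vt=n^{1/\al-1}\theta,\qquad\lambda(y)=\sigma(n^{-1/\al}y)^\al,\qquad\Lambda f(y)=\int\big(f(y+u)-f(y)\big)\mu(du),
$$
and $\mu(du)=c_\al|u|^{-1-\al}du$ is the L\'evy measure of $Z$. Note that $r_n(\hat\theta_n-\theta)=\sqrt n(\hat\vt-\vt)$ for $\hat\vt=n^{1/\al-1}\hat\theta_n$. We write $\E_x$ for the expectation given $Y_0=x$, and put $U_t=Y_t-x-\vt t$. Since $|U_t|$ is at most $M$ times the stable subordinator $\sum_{s\le t}|\Delta Z_s|$,
\begin{equation}\label{mom}
\E_x|U_t|^q\le C_qt^{q/\al},\qquad 0<q<\al,\quad t>0.
\end{equation}

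Let $p_t$ be the density of $Z_t$, let $p=p_1$, and let $T_tf=p_t*f$. We use the classical bounds $p(z)\asymp(1+|z|)^{-1-\al}$ and $|p^{(j)}|\le C_jp$ (see \cite[Section 14]{Sato} for the series from which they follow). By scaling, they give $|\partial_tp_t|=|\Lambda p_t|\le Cp_t/t$.

\section{Main results}\label{s3}

The answer depends on whether the drift may be small, so we separate two cases. Put
$$
\gamma=\frac{2-\al}{4(1+\al)}.
$$

\subsection{Drift allowed to vanish}

\begin{thm}\label{t1}
Let Assumption \ref{A} hold, and let $0\in\overline\Theta$.
\begin{enumerate}
\item If $\zeta>\al/4$, then $r_n$ is attainable. If $\zeta=\al/4$, then $r_n/\log n$ is attainable.
\item If $\zeta<\al/4$, then
$$
\min\left\{\frac{\gamma}{1+\gamma}\,\frac{\al-4\zeta}{2\al},\ \gamma\,\frac{1-\al}{\al}\right\}\le\mathfrak d\le\frac{\al-4\zeta}{2\al}.
$$
\end{enumerate}
In particular, $\mathfrak d>0$ if and only if $\zeta<\al/4$.
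\end{thm}

\subsection{Drift separated from zero}

\begin{thm}\label{t2}
Let Assumption \ref{A} hold, let $0\notin\overline\Theta$, and put $\zeta_*=(3\al-2)/4$.
\begin{enumerate}
\item If $\zeta\ge\zeta_*$, then $\mathfrak d=0$. If $\al\le2/3$, then $r_n$ itself is attainable for every $\zeta$.
\item If $\zeta<\zeta_*$, then
$$
\min\left\{\frac{2(\zeta_*-\zeta)}{\al},\ \gamma\,\frac{1-\al}{\al}\right\}\le\mathfrak d\le\frac{2(\zeta_*-\zeta)}{\al}.
$$
\end{enumerate}
In particular, $\mathfrak d>0$ if and only if $\zeta<\zeta_*$. Moreover, if $\zeta\ge\zeta_*-\gamma(1-\al)/2$, which always holds for $\al\le7/10$, then the exponent of the minimax rate is
$$
\frac1\al-\frac12-\mathfrak d=\min\left\{\frac1\al-\frac12,\ \frac{2(1-\al+\zeta)}{\al}\right\}.
$$
\end{thm}

\subsection{The example}

Both lower bounds follow from the next statement, which is the main result of the paper.

\begin{thm}\label{t3}
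Let $\al\in(0,1)$, $a\equiv1$ and $x_0=0$. Let $b,d$ and $\zeta>0$ satisfy
\begin{equation}\label{bd}
0<b\le\frac1\al-1,\qquad0<d<\gamma b,\qquad b+d<\frac12-\frac{2\zeta}\al.
\end{equation}
Let $\theta_n\asymp n^{b+1-1/\al}$ be positive, and put $\theta_n'=\theta_n+n^d/r_n$. Then there are random smooth functions $\sigma_n$ such that $\|\sigma_n-1\|_\infty+[\sigma_n]_\zeta\to0$ uniformly over their realizations, and
$$
\big\|\mathsf E\,\P^n_{\theta_n,\sigma_n}-\P^n_{\theta_n',1}\big\|_{TV}\to0,
$$
where $\mathsf E$ is the average over $\sigma_n$.
\end{thm}

\begin{cor}\label{c1}
Let $\al\in(0,1)$, and replace the drift in \eqref{sde} by $\theta\cdot\mathbf a(x)$. Here $\theta$ ranges over a nonempty open set $\Theta\subset\R^m$, and $\mathbf a:\R\to\R^m$ is Lipschitz with $\mathbf a(x_0)\ne0$. Suppose that $\zeta<(3\al-2)/4$, or that $\zeta<\al/4$ and $0\in\Theta$. Then, for some $M$ and $d>0$,
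$$
\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{\theta\in\Theta,\ \sigma\in\Sigma(\zeta,M)}\P^n_{\theta,\sigma}\big(r_n|\hat\theta_n-\theta|\ge n^d\big)>0.
$$
\end{cor}

\begin{rem}
Let $Z$ be replaced by the pure jump L\'evy process with L\'evy measure $\mathfrak m\,d\mu$, where $\mathfrak m>0$ and $\int(\sqrt{\mathfrak m}-1)^2d\mu<\infty$. Tempered stable noise is an example. This is an equivalent change of measure on $[0,1]$ whose density is a functional of $Z$ alone \cite[Theorem 33.1]{Sato}. Hence the attainable rates, and Theorems \ref{t1} and \ref{t2}, are unchanged.
\end{rem}

\begin{rem}
The lower bounds are minimax statements: the unfavourable parameters depend on $n$. We do not determine a positive $\mathfrak d$ outside the range given in Theorem \ref{t2}, and we do not claim that the constant $\gamma$ is optimal. The construction needs $\vt\to\infty$, so it says nothing about $\al\ge1$.
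\end{rem}

\section{Proofs, I: A scale coefficient which imitates a drift}\label{s4}

In this section we prove Theorem \ref{t3}. After rescaling, the two drifts are $\vt\asymp n^b$ and $\vt+D$, where $D=n^{d-1/2}$. Put
$$
I_\al=\int_0^\infty k^{-2\al}\big((1+k)^\al-|1-k|^\al\big)dk\in(0,\infty),\qquad\tau=\Big(\frac{D}{I_\al\vt}\Big)^{1/2},\qquad\ell=\vt^{1/(2+2\al)},
$$
and $\delta_n=D^2\ell^{\al-2}+D^4$. Then
\begin{equation}\label{sizes}
n\vt\tau^4\ell^{3\al}\asymp nD^2\ell^{\al-2}\asymp n^{2(d-\gamma b)},\qquad nD^4=n^{4d-1},\qquad\vt\tau\asymp n^{(b+d-1/2)/2}.
\end{equation}
By \eqref{bd}, which in particular gives $d<1/4$, both $n\delta_n$ and $n^{\zeta/\al}\vt\tau$ decay like powers of $n$.

We fix a small $\eps>0$, put $K=n^\eps$, and fix an integer $J$ with $K^{1-2J}\le1/n$. The notation $u\lessapprox v$ means $u\le C_\eps n^{C_0\eps}v$, with $C_0$ independent of $\eps$. For $\eps$ small enough, such factors do not destroy the decay just noted.

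\subsection{The random coefficient}

Choose smooth even functions $\chi_0,\chi_1\ge0$ as follows. The function $\chi_0$ vanishes near $0$ and equals $1$ on $\{|k|\ge1\}$. The function $\chi_1$ has compact support and equals $1$ on $[-1,1]$. In addition,
\begin{equation}\label{vanish}
\int_0^1k^{1-2\al}(\chi_0^2-1)dk=0,\qquad\int_1^\infty k^{-\al-1-2j}(\chi_1^2-1)dk=0,\quad0\le j<J.
\end{equation}
To obtain \eqref{vanish}, start with cut-offs which differ from $1$ only for very small, respectively very large, $|k|$. The integrals are then small. Since distinct powers are linearly independent, we can cancel them by adding to $\chi_0^2$ and $\chi_1^2$ small smooth even functions supported in $\{1/2\le|k|\le1\}$ and $\{1\le|k|\le2\}$, respectively.

Let $\chi(k)=\chi_0(\ell k)\chi_1(k/K)$. Let $\phi$ be smooth, even and supported in $\{1/2\le|k|\le2\}$, with $\sum_{r\in\mathbb Z}\phi(2^rk)^2=1$ for $k\ne0$. For $\iota=(r,j)\in\mathbb Z^2$ put
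$$
\psi_r(y)=\frac1{\sqrt{2\pi}}\int e^{-iky}\phi(k)|k|^{-1/2-\al}\chi(2^{-r}k)\,dk,\qquad w_\iota(y)=\tau2^{r\al}\psi_r(2^{-r}y-j).
$$
We keep only the $O(\log n)$ values of $r$ with $\psi_r\ne0$. They satisfy $c/K\le2^r\le C\ell$, and the functions $\psi_r$ are bounded in the Schwartz space uniformly in $r$ and $n$. With independent symmetric signs $\eta_\iota$, define
\begin{equation}\label{w}
w=\sum_\iota\eta_\iota w_\iota,\qquad\lambda=1+\vt w',\qquad\sigma_n(x)=\lambda(n^{1/\al}x)^{1/\al}.
\end{equation}
The function $s\mapsto\psi_r(y-s)\psi_r(y'-s)$ has spectrum in $[-4,4]\subset(-2\pi,2\pi)$. By the Poisson summation formula, its sum over $\mathbb Z$ equals its integral. Hence
\begin{equation}\label{cov}
\mathsf E\,w(y)w(y')=\int e^{ik(y-y')}S(k)\,dk,\qquad S(k)=\tau^2|k|^{-1-2\al}\chi(k)^2.
\end{equation}
Apart from the cut-off, this is the spectrum of fractional Brownian motion with Hurst index $\al$.

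Let $\ell_r=\max\{1,2^r\}$, and set
$$
W_\iota(y)=CK^7\tau\ell_r^\al\big(1+|y-2^rj|/\ell_r\big)^{-2},\qquad W_\iota^*=W_\iota/\ell_r.
$$
For a suitable $C$ we have $|w_\iota|\le W_\iota$, and $|w_\iota^{(i)}|\le W^*_\iota$ for $1\le i\le7$. For fixed $r$,
$$
\sum_jW_{r,j}\lessapprox\tau\ell_r^\al,\qquad\sum_jW_{r,j}(y)W_{r,j}(y')\lessapprox\tau^2\ell_r^{2\al}\big(1+|y-y'|/\ell_r\big)^{-2}.
$$
We sum over $r$, using $\ell_r^{2\al-1}\le C\ell^\al$. With $\omega(y)=(1+|y|/\ell)^{-2}$, this gives
\begin{gather}
\sum_\iota W_\iota\lessapprox\tau\ell^\al,\qquad\sum_\iota W_\iota^*\lessapprox\tau,\label{W1}\\
\sum_\iota W_\iota(y)W_\iota(y')\lessapprox\tau^2\ell^{2\al}\omega(y-y'),\qquad\int\sum_\iota W^*_\iota(y)W^*_\iota(y')\,dy'\lessapprox\tau^2\ell^\al.\label{W2}
\end{gather}
In particular, $\|w\|_{C^6}\lessapprox\tau\ell^\al\le\vt\tau$ and $\|\lambda-1\|_{C^6}\lessapprox\vt\tau$. Therefore
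$$
\|\sigma_n-1\|_\infty+[\sigma_n]_\zeta\lessapprox n^{\zeta/\al}\vt\tau,
$$
which proves the first claim of Theorem \ref{t3}.

\subsection{Expansion of the transition density}

Let $\varrho(z)=(1+z^2)^{(1+\al)/4}$ and $\|f\|_{(s)}=\|\varrho f\|_{H^s}$, so that $\|f\|_{(0)}^2\asymp\int f^2/p$. Fix the signs and the starting point $x$, and write $w_t(z)=w(x+\vt t+z)$. The law $f_t$ of $U_t$ solves
\begin{equation}\label{fwd}
\partial_tf_t=(\Lambda+\dot B_t)f_t,\quad f_0=\delta_0,\qquad\text{where}\quad B_tf=\Lambda(w_tf),\quad\dot B_tf=\vt\Lambda(w_t'f).
\end{equation}
The perturbation $\dot B_t$ is the time derivative of $B_t$, which is much smaller. Define a linear and a bilinear expression by
\begin{align}
\mathcal L[w]&=\Lambda(w_1p)-w(x)\Lambda p+\int_0^1T_{1-t}\Lambda\big\{\Lambda(w_tp_t)-w_t\Lambda p_t\big\}dt,\label{L}\\
\mathcal Q[w,\bar w]&=-\vt\int_0^1T_{1-t}\Lambda\big(w_t\Lambda(\bar w_t'p_t)\big)dt.\label{Q}
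\end{align}

\begin{lem}\label{l41}
We have $\|f_1\|_{(1)}\le C$ and $\|f_1-p-\mathcal L[w]-\mathcal Q[w,w]\|_{(0)}\le C\|w\|_{C^6}^2$.
\end{lem}

\begin{proof}
By \eqref{fwd},
$$
\partial_s\big\{T_{t-s}(1-B_s)f_s\big\}=T_{t-s}(\Lambda B_s-B_s\Lambda-B_s\dot B_s)f_s.
$$
Integrating, we get $f=f^0+\mathcal Kf$, where $f_t^0=p_t$ and
$$
(\mathcal KF)_t=B_tF_t-T_tB_0F_0+\int_0^tT_{t-s}(\Lambda B_s-B_s\Lambda-B_s\dot B_s)F_s\,ds.
$$
Thus $f=f^0+\mathcal Kf^0+\mathcal K^2f$, and $(\mathcal Kf^0)_1=\mathcal L[w]+\mathcal Q[w,w]$. For $j=0,1,2$ put
$$
N_j(F)=\sup_{0\le t\le1}\|F_t\|_{(-1-2j)}+\sup_{2^{j-2}\le t\le1}\|F_t\|_{(4-2j)}.
$$
Lemma \ref{lA1} gives $N_0(f)\le C$. It also shows that $B_s$, $\Lambda B_s$, $B_s\Lambda$ and $B_s\dot B_s$ lose at most two derivatives in these spaces, with norms at most $C\|w\|_{C^6}$.

For $t\ge2^{j-1}$, split the integral in $\mathcal K$ at $t/2$. On $[0,t/2]$ use the smoothing property of $T_{t-s}$, and on $[t/2,t]$ use the regularity of $F_s$. This gives $N_{j+1}(\mathcal KF)\le C\|w\|_{C^6}N_j(F)$ for $j=0,1$. Hence $\|(\mathcal K^2f)_1\|_{(0)}\le C\|w\|_{C^6}^2$.
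\end{proof}

The next lemma explains the choice of the spectrum: the mean of the quadratic term is a translation.

\begin{lem}\label{l42}
We have $\|p+\mathsf E\mathcal Q[w,w]-p(\cdot-D)\|_{(0)}^2\le C\delta_n$.
\end{lem}

\begin{proof}
By \eqref{cov},
$$
\mathsf E[w_t\Lambda(w_t'f)](z)=\int(-ik)S(k)e^{ikz}\Lambda(e^{-ik\cdot}f)(z)\,dk.
$$
As an operator on $f$, this is the Fourier multiplier $i\int kS(k)|\xi+k|^\al dk$. Thus $\mathsf E\mathcal Q[w,w]$ has the Fourier transform $i\vt\tau^2e^{-|\xi|^\al}\mathcal R[\chi^2](\xi)$, where
$$
\mathcal R[g](\xi)=|\xi|^\al\int_0^\infty k^{-2\al}g(k)\big(|\xi+k|^\al-|\xi-k|^\al\big)dk.
$$
By scaling,
\begin{equation}\label{key}
\mathcal R[1](\xi)=I_\al\xi.
\end{equation}
Put $e_j=\mathcal R[\chi_j^2-1]$ for $j=0,1$. The two cut-offs act on disjoint sets, so
$$
\mathcal R[\chi^2](\xi)=I_\al\xi+\ell^{-1}e_0(\ell\xi)+Ke_1(\xi/K).
$$
Since $I_\al\vt\tau^2=D$, the first term contributes $-Dp'$, and $\|p-Dp'-p(\cdot-D)\|_{(0)}\le CD^2$. For the other two terms, recall that $\|f\|_{(0)}$ is a constant multiple of $\|\hat f\|_{H^{(1+\al)/2}}$, and that $(1+\al)/2<1$.

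We claim that $e_0\in H^1$. The integral in $\mathcal R[\chi_0^2]$ is an odd $C^1$ function of $\xi$, so $e_0=\mathcal R[\chi_0^2]-I_\al\xi$ is locally Lipschitz. For $|\xi|\ge2$ and $k\le1$,
$$
|\xi+k|^\al-|\xi-k|^\al=2\al k|\xi|^{\al-1}\sgn\xi+O(k^3|\xi|^{\al-3}),
$$
and this expansion can be differentiated in $\xi$. By \eqref{vanish}, both $e_0$ and $e_0'$ are $O(|\xi|^{2\al-3})$ at infinity, which proves the claim. Consequently $\|\ell^{-1}e_0(\ell\,\cdot)\|_{H^{(1+\al)/2}}\le C\ell^{\al/2-1}$. As $T_1$ is bounded for $\|\cdot\|_{(0)}$, the second term contributes at most $CD\ell^{\al/2-1}$.

For $|\xi|\le1/2$ and $k\ge1$, expand $(k+\xi)^\al-(k-\xi)^\al$ in odd powers of $\xi/k$. By \eqref{vanish}, the first $J$ terms do not contribute to $e_1$. Hence $|e_1|+|e_1'|\le C|\xi|^{2J}$ there. For $|\xi|\ge1/2$ the same bound follows from $e_1=\mathcal R[\chi_1^2]-I_\al\xi$, since $\chi_1$ has compact support. Therefore
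$$
\|Ke_1(\xi/K)e^{-|\xi|^\al}\|_{H^1}\le CK^{1-2J}\le C/n,
$$
and the third term contributes at most $CD/n\le CD^2$.
\end{proof}

\begin{lem}\label{l43}
For every $q\ge1$, uniformly in $x$,
$$
\big(\mathsf E\|\mathcal Q[w,w]-\mathsf E\mathcal Q[w,w]\|_{(0)}^{2q}\big)^{1/q}\lessapprox q^2\delta_n.
$$
\end{lem}

\begin{proof}
The difference equals $F=\sum_{\iota\ne\iota'}\eta_\iota\eta_{\iota'}\mathcal Q[w_\iota,w_{\iota'}]$. Apply \eqref{Qb}, and then the Cauchy--Schwarz inequality for the measure $p(u')p(u-u')p(z-u)du\,du'$, whose mass is $p_3(z)\le Cp(z)$. We obtain
$$
\mathsf EF(z)^2\le2\sum_{\iota,\iota'}\mathcal Q[w_\iota,w_{\iota'}](z)^2\le Cp(z)^2\sup_{u,u'}\sum_{\iota,\iota'}\Big(\int_0^\vt W_\iota(y+u)W^*_{\iota'}(y+u')dy\Big)^2.
$$
Expanding the square and using \eqref{W2}, we see that the last sum is $\lessapprox\vt\tau^4\ell^{3\al}\le C\delta_n$.

For a polynomial of degree two in independent signs, Bonami's inequality \cite[Theorem 9.21]{OD} states that $(\mathsf E|F(z)|^{2q})^{1/q}\le(2q-1)^2\,\mathsf EF(z)^2$. It remains to apply Minkowski's inequality to $\int F^2/p$.
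\end{proof}

\subsection{Linearization}

For $z=y-x-\vt$, put $s_\iota(x,y)=\mathcal L[w_\iota](z)/p(z-D)$. By \eqref{Lb} and \eqref{W1}, $\sum_\iota|s_\iota|\le1/4$. Also $\int\mathcal L[w_\iota]=0$ by Lemma \ref{lA2}. Hence
$$
p(y-x-\vt-D)\Big(1+\sum_\iota\eta_\iota s_\iota(x,y)\Big)
$$
is a transition density. Let $\widetilde P^\eta$ be the law of $n$ steps of this chain started at $0$, and let $P^\eta$ be the law of $(Y_k)_{k\le n}$ with the coefficient \eqref{w}.

\begin{prp}\label{p41}
We have $\mathsf E\KL(P^\eta\|\widetilde P^\eta)\lessapprox n\delta_n$.
\end{prp}

\begin{proof}
Let $h^\eta(x)=\|f_1-p(\cdot-D)-\mathcal L[w]\|_{(0)}^2$. The $\chi^2$-divergence between the two transition densities from $x$ is at most $Ch^\eta(x)$. By the chain rule,
$$
\KL(P^\eta\|\widetilde P^\eta)\le C\sum_{k<n}\E^\eta h^\eta(Y_k),
$$
where $\E^\eta$ refers to $P^\eta$. We have $h^\eta\le C$. Since $\|w\|_{C^6}^4\lessapprox\tau^4\ell^{4\al}\le C\delta_n$, the three lemmas above give
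$$
\sup_x\big(\mathsf Eh^\eta(x)^q\big)^{1/q}\lessapprox q^2\delta_n.
$$
This settles the term $k=0$.

For $k\ge1$ the point $Y_k$ depends on $\eta$. However, its density is bounded by $C$, because $\|f_1\|_\infty\le C\|f_1\|_{(1)}\le C$. By \eqref{mom}, $P^\eta(|Y_k|>N)\le Cn^{-2}$ for $N=2n^{6/\al}$. By Jensen's inequality,
$$
\mathsf E\,\E^\eta h^\eta(Y_k)\le Cn^{-2}+\Big(C\int_{-N}^N\mathsf Eh^\eta(x)^qdx\Big)^{1/q}\lessapprox n^{-2}+N^{1/q}q^2\delta_n.
$$
Take $q=6/(\al\eps)$, and note that $n^{-2}\le\delta_n$.
\end{proof}

\subsection{Averaging over the environment}

Let $Q$ be the law of the random walk $Y_k=k(\vt+D)+Z_k$, $k\le n$. This is the rescaled $\P^n_{\theta_n',1}$. The walk is transient, so it collects little information about any single sign. The next proof quantifies this.

\begin{prp}\label{p42}
We have $\KL(Q\|\mathsf E\widetilde P^\eta)\lessapprox n\delta_n$.
\end{prp}

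\begin{proof}
Write $s_{\iota,k}=s_\iota(Y_{k-1},Y_k)$ and $L_k=\prod_{i\le k}(1+\sum_\iota\eta_\iota s_{\iota,i})$. The density of $\mathsf E\widetilde P^\eta$ with respect to $Q$ is $\mathsf EL_n=\prod_{k\le n}(1+\Delta_k)$, where
$$
\Delta_k=\sum_\iota m_{\iota,k}s_{\iota,k},\qquad m_{\iota,k}=\frac{\mathsf E[\eta_\iota L_{k-1}]}{\mathsf EL_{k-1}}.
$$
We have $|\Delta_k|\le1/4$ and $\E_Q\Delta_k=0$. Hence $\KL(Q\|\mathsf E\widetilde P^\eta)\le\sum_k\E_Q\Delta_k^2$.

Reversing one sign $\eta_\iota$ changes $\log L_{k-1}$ by at most $3\sum_{i<k}|s_{\iota,i}|$. Conditioning on the other signs, we get $|m_{\iota,k}|\le\tanh(\frac32\sum_{i<k}|s_{\iota,i}|)$. Therefore
\begin{equation}\label{Del}
|\Delta_k|\le\frac32\sum_{i<k}\sum_\iota|s_{\iota,i}s_{\iota,k}|.
\end{equation}

Let $t_1,t_2,\dots$ be independent of each other and of $Z$, with the law $\nu$ from Lemma \ref{lA2}. Put
$$
V_k=Y_{k-1}+\vt t_k+Z_{k-1/2}-Z_{k-1}.
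$$
Given the sample $Y$, the variables $V_k$ are independent. The conditional density of $Z_{k-1/2}-Z_{k-1}$ is comparable to $p(u)p(z-u)/p(z-D)$, where $z=Y_k-Y_{k-1}-\vt$. Thus \eqref{Lb} says that $|s_{\iota,k}|\le C\,\E_Q[W_\iota(V_k)|Y]$. By \eqref{Del}, \eqref{W2} and Jensen's inequality,
$$
\E_Q\Delta_k^2\lessapprox\tau^4\ell^{4\al}\,\E_Q\Big(\sum_{i<k}\omega(V_k-V_i)\Big)^2.
$$

Given $(t_i)$, the difference $V_k-V_i$ is a constant plus $Z_{k-1/2}-Z_{i-1/2}$. Put
$$
\omega_m=\sup_y\E\,\omega(y+Z_m)\le\min\{1,C\ell m^{-1/\al}\}.
$$
Since $\al<1$, we have $\sum_{m\ge1}\omega_m\le C\ell^\al$. Now $\E_Q\,\omega(V_k-V_i)^2\le\omega_{k-i}$, and by independence of increments
$$
\E_Q\,\omega(V_k-V_i)\omega(V_k-V_{i'})\le\omega_{k-i}\,\omega_{i-i'},\qquad i'<i<k.
$$
Hence $\E_Q\Delta_k^2\lessapprox\tau^4\ell^{6\al}\le\vt\tau^4\ell^{3\al}\le C\delta_n$.
\end{proof}

By Propositions \ref{p41} and \ref{p42} and Pinsker's inequality, $\|\mathsf EP^\eta-Q\|_{TV}\lessapprox(n\delta_n)^{1/2}$. By \eqref{sizes}, the left-hand side tends to $0$ if $\eps$ is small enough. Theorem \ref{t3} is proved.

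\section{Proofs, II: The main statements}\label{s5}

Until Section \ref{s54} we take $a\equiv1$ and $x_0=0$, and prove the upper bounds. The classes $\Sigma(\zeta,M)$ increase as $\zeta$ decreases, and the upper bounds are the same for all $\zeta>\al/4$. We may therefore assume $\zeta<\al/2$. Put
$$
A=n^{-\zeta/\al},\qquad\kappa_t(x)=\int_0^t\lambda(x+\vt s)ds,\qquad\av{R}=\E\Big|\frac1n\sum_{k=0}^{n-1}R(Y_k)\Big|.
$$
We call $F$ \emph{slow} if $\|F\|_\infty\le C$ and $[F]_\zeta\le CA$. The functions $\lambda$ and $\kappa_t/t$ are slow. So are translates, products and exponentials of slow functions.

\subsection{Averaging along the sample}

\begin{lem}\label{l51}
Let $\varphi$ be bounded, with $|\varphi(u+y)-\varphi(u)|\le(L_0+L_1|u|^\zeta)|y|^\zeta$ for all $u,y$. Then
$$
\Big|\E_x\varphi(U_t)-\int\varphi\,p_{\kappa_t(x)}\Big|\le CAt^{2\zeta/\al}(L_0+L_1t^{\zeta/\al}),\qquad t>0.
$$
\end{lem}

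\begin{proof}
By It\^o's formula for $(T_{\kappa_t-\kappa_s}\varphi)(U_s)$, the difference equals
$$
\int_0^t\E_x\Big[\big(\lambda(x+\vt s+U_s)-\lambda(x+\vt s)\big)(\Lambda T_{\kappa_t-\kappa_s}\varphi)(U_s)\Big]ds.
$$
Since $\int\Lambda p_r=0$ and $|\Lambda p_r|\le Cp_r/r$, we have $|\Lambda T_r\varphi(u)|\le C(L_0+L_1|u|^\zeta)r^{\zeta/\al-1}$. Now use \eqref{mom}.
\end{proof}

The function $R$ in the next lemma is only of order $A$ pointwise. Its sample average is of order $A^2$, up to a logarithm, and this is what replaces $\al/2$ by $\al/4$.

\begin{lem}\label{l52}
Let $F,G$ be slow, $t\in(0,1]$, $|\xi|\le1$ and $z\in\R$. Then
$$
R(x)=G(x)\,\E_x\big[e^{i\xi U_t}(F(x+z+U_t)-F(x))\big]
$$
satisfies $\av R\le C(1+|z|)^{2\zeta}A^2\log n$.
\end{lem}

\begin{proof}
We first prove that
\begin{equation}\label{shift}
\av{G\,(F(\cdot+u)-F)}\le C(1+|u|)^{2\zeta}A^2\log n,\qquad u\in\R.
\end{equation}
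Let $\hat\Phi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and let $\Phi_j=2^{-j}\Phi(2^{-j}\cdot)$. Put $F_0=F-\Phi_0*F$, and $F_j=(\Phi_{j-1}-\Phi_j)*F$ for $j\ge1$. With $F_j^u=F_j(\cdot+u)-F_j$ we have $F(\cdot+u)-F=\sum_{j\ge0}F_j^u$ uniformly, and
$$
\|F_j^u\|_\infty+2^{j\zeta}[F_j^u]_\zeta\le Ch_j,\qquad h_j:=A2^{j\zeta}\min\{1,(1+|u|)2^{-j}\}.
$$
The spectrum of $F^u_j$ avoids $(-2^{-j},2^{-j})$. Hence $T_r$ acts on it as the multiplier $e^{-r|k|^\al}(1-\hat\Phi(2^{j+2}k))$. The $L^1$ norm of the corresponding kernel is bounded by a constant times the $H^1$ norm of the rescaled multiplier, which gives
$$
\|T_rF_j^u\|_\infty\le Ce^{-cr2^{-j\al}}h_j,\qquad r\ge2^{j\al}.
$$

Take $m=\lceil C_12^{j\al}\log n\rceil$ with $C_1$ large. Replace $G(Y_m)$ by $G(x+\vt m)$ using \eqref{mom}, and then apply Lemma \ref{l51} with $L_1=0$. This gives
$$
|\E_x(GF_j^u)(Y_m)|\le Ch_j\big(Am^{\zeta/\al}+A2^{-j\zeta}m^{2\zeta/\al}+n^{-1}\big)\le Ch_j2^{j\zeta}A\log n.
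$$
The variables $(GF_j^u)(Y_k)-\E[(GF_j^u)(Y_k)|Y_{k-m}]$, $k\ge m$, are orthogonal at lags $\ge m$. Together with the terms $k<m$, they contribute to $\av{GF_j^u}$ at most
$$
Ch_j\min\{1,\sqrt{m/n}\}\le Ch_j(m/n)^{\zeta/\al}\le Ch_j2^{j\zeta}A\log n.
$$
Since $2\zeta<1$, we have $\sum_jh_j2^{j\zeta}\le CA(1+|u|)^{2\zeta}$, and \eqref{shift} follows.

Now apply Lemma \ref{l51} to $\varphi(u)=e^{i\xi u}(F(x+z+u)-F(x))$, with $L_0=CA(1+|z|)^\zeta$ and $L_1=CA$. We get
$$
R(x)=\int e^{i\xi u}G_u(x)\big(F(x+z+u)-F(x)\big)p_t(u)du+O\big(A^2(1+|z|)^\zeta\big),
$$
where $G_u(x)=G(x)p_{\kappa_t(x)}(u)/p_t(u)$. Since $|\partial_rp_r|\le Cp_r/r$, the function $G_u$ is slow uniformly in $u$ and $t$. It remains to integrate \eqref{shift} against $p_t$, which is possible because $2\zeta<\al$.
\end{proof}

\subsection{The empirical characteristic function}

Put
$$
\Xi(\xi)=\frac1n\sum_{k=1}^ne^{i\xi(Y_k-Y_{k-1}-\vt)},\qquad\mathsf S_0(s)=\frac1n\sum_{k=0}^{n-1}e^{-s\kappa_1(Y_k)}.
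$$
For $\vt\ne0$, put also
$$
\beta(x)=\frac\al\vt\int_0^1\lambda(x+\vt t)\big(\lambda(x+\vt)-\lambda(x+\vt t)\big)dt,\qquad\mathsf S_1(s)=\frac1n\sum_{k=0}^{n-1}\beta(Y_k)e^{-s\kappa_1(Y_k)}.
$$
The sums $\mathsf S_0$ and $\mathsf S_1$ are real, and $\mathsf S_0\ge c$ on $[0,1]$. Moreover, $|\beta|\le CA|\vt|^{\zeta-1}\le C/|\vt|$.

\begin{prp}\label{p51}\indent
\begin{enumerate}
\item For every $\vt$, we have $\E|\Xi(1)-\mathsf S_0(1)|\le C(n^{-1/2}+A^2\log n)$.
\item For $|\vt|\ge1$ and $\xi\in(0,1]$, we have
$$
\E\big|\Xi(\xi)-\mathsf S_0(\xi^\al)+i\xi^{2\al-1}\mathsf S_1(\xi^\al)\big|\le C\xi^{-1}\upsilon_n,\qquad\upsilon_n:=n^{-1/2}+|\vt|^{-1}A^2\log n.
$$
\end{enumerate}
\end{prp}

\begin{proof}
Up to a martingale term with $L^2$ norm at most $n^{-1/2}$, the variable $\Xi(\xi)$ is the average of the function $x\mapsto\E_xe^{i\xi U_1}$ over $Y_0,\dots,Y_{n-1}$.

1. By It\^o's formula,
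$$
\E_xe^{i\xi U_t}=e^{-\xi^\al\kappa_t}-\xi^\al\int_0^te^{-\xi^\al(\kappa_t-\kappa_s)}\,\E_x\big[e^{i\xi U_s}(\lambda(x+\vt s+U_s)-\lambda(x+\vt s))\big]ds.
$$
Hence Lemma \ref{l52} gives, for slow $G$ and $t,\xi\in(0,1]$,
\begin{equation}\label{first}
\av{G\,(\E_\cdot e^{i\xi U_t}-e^{-\xi^\al\kappa_t})}\le CA^2\log n.
\end{equation}
The case $G\equiv1$, $t=\xi=1$ is the first statement.

2. Put $\mathsf m(z)=\int_z^\infty e^{i\xi u}\mu(du)$ for $z>0$, and $\mathsf m(z)=-\int_{-\infty}^ze^{i\xi u}\mu(du)$ for $z<0$. Integration by parts shows that
$$
|\mathsf m(z)|\le C\min\{|z|^{-\al},\xi^{-1}|z|^{-1-\al}\},\qquad\text{so that}\quad\int|\mathsf m(z)|(1+|z|)^{2\zeta}dz\le C/\xi.
$$
It also shows that, for $g\in C_b^1$,
\begin{equation}\label{parts}
\int e^{i\xi u}\big(g(y+u)-g(y)\big)\mu(du)=\int g'(y+z)\mathsf m(z)dz.
\end{equation}
Taking $g(y)=e^{iky}/(ik)$ and letting $k\to0$, we find $\int\mathsf m=i\al\xi^{\al-1}$.

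Let $g_t=\exp(-\xi^\al\kappa_{1-t})$. Since $\kappa_s(y)=\vt^{-1}\int_y^{y+\vt s}\lambda$, this function is $C^1$ in $(t,y)$. It satisfies $(\partial_t+\vt\partial_y)g_t=\xi^\al\lambda g_t$ and $g_t'=-\xi^\al\vt^{-1}q_t$, where
$$
q_t(y)=\big(\lambda(y+\vt(1-t))-\lambda(y)\big)g_t(y)
$$
is slow. It\^o's formula for $e^{i\xi U_t}g_t(Y_t)$ and \eqref{parts} give
\begin{equation}\label{second}
\E_xe^{i\xi U_1}=e^{-\xi^\al\kappa_1(x)}-\frac{\xi^\al}\vt\int_0^1\!\!\int\mathsf m(z)\,\E_x\big[e^{i\xi U_t}F(x+U_t)G(x+z+U_t)\big]dz\,dt,
\end{equation}
with the slow functions $F=\lambda(\cdot+\vt t)$ and $G=q_t(\cdot+\vt t)$. Write
\begin{align*}
F(x+U_t)G(x+z+U_t)={}&F(x)G(x)+G(x)\big(F(x+U_t)-F(x)\big)\\
&+F(x)\big(G(x+z+U_t)-G(x)\big)+O\big(A^2|U_t|^\zeta|z+U_t|^\zeta\big).
\end{align*}
Apply \eqref{first} to the first term, Lemma \ref{l52} to the next two, and \eqref{mom} to the last. The expectation in \eqref{second} is thereby replaced by
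$$
F(x)G(x)e^{-\xi^\al\kappa_t(x)}=\lambda(x+\vt t)\big(\lambda(x+\vt)-\lambda(x+\vt t)\big)e^{-\xi^\al\kappa_1(x)},
$$
with an error at most $C(1+|z|)^{2\zeta}A^2\log n$ in the seminorm $\av{\cdot}$. Integration in $z$ and $t$ completes the proof.
\end{proof}

\subsection{The estimators}

All stochastic orders below are uniform in $(\theta,\sigma)$. Let $\tilde\vt$ be a median of the increments $Y_k-Y_{k-1}$, that is, the rescaled LAD estimator. Apply Lemma \ref{l51} to a Lipschitz function lying between $1_{(-\infty,1/2]}$ and $1_{(-\infty,1]}$, and to its reflection. This gives $\P_x(\pm U_1\le1)\ge1/2+c$. By Chebyshev's inequality for martingales, $\P(|\tilde\vt-\vt|\le1)\to1$.

For $\xi\in(0,1]$ define
$$
\hat\vt(\xi)=\tilde\vt+\frac1\xi\Arg\sum_{k=1}^ne^{i\xi(Y_k-Y_{k-1}-\tilde\vt)}.
$$
If $|\tilde\vt-\vt|\le1$ and $\operatorname{Re}\Xi(\xi)>0$, then $\hat\vt(\xi)-\vt=\xi^{-1}\Arg\Xi(\xi)$. By the first part of Proposition \ref{p51},
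$$
\sqrt n\,(\hat\vt(1)-\vt)=O_\P(1+n^{1/2-2\zeta/\al}\log n).
$$
This proves the upper bounds in Theorem \ref{t1}.

Now let $0\notin\overline\Theta$, so that $|\vt|\asymp n^{1/\al-1}$. If $\al\le2/3$, then $\upsilon_n$ and $\mathsf S_1$ are $O(n^{-1/2})$. By the second part of Proposition \ref{p51}, $\hat\vt(1)$ attains $r_n$.

Let $\al>2/3$. Fix a small $\eps>0$ and an integer $J\ge1+1/\eps$. Put $s_j=(j+1)n^{-\eps}$ and $\xi_j=s_j^{1/\al}$ for $0\le j\le J$. We have $|\arctan y-y|\le y^2$ and $\mathsf S_1^2\le CA^2|\vt|^{2\zeta-2}\le C\upsilon_n$. Hence Proposition \ref{p51} gives
$$
\hat\vt(\xi_j)-\vt=-s_j^{2-2/\al}\,\frac{\mathsf S_1}{\mathsf S_0}(s_j)+O_\P(n^{2\eps/\al}\upsilon_n).
$$
We remove the first term by Richardson extrapolation. Put
$$
\hat\vt=\frac{\sum_{j=0}^J\pi_j\hat\vt(\xi_j)}{\sum_{j=0}^J\pi_j},\qquad\pi_j=(-1)^j\binom Jj(j+1)^{2/\al-2}.
$$
Up to sign, the denominator is a $J$th difference of $y^{2/\al-2}$. It is nonzero because $2/\al-2\in(0,1)$.

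The $J$th derivative of $\mathsf S_1/\mathsf S_0$ is bounded on $[0,1]$, so its $J$th difference with step $n^{-\eps}$ is $O(n^{-\eps J})$. The first terms therefore add up to $O(n^{-\eps(J-1)})=O(1/n)$, and
$$
\sqrt n\,(\hat\vt-\vt)=O_\P\Big(n^{2\eps/\al}\big(1+n^{2(\zeta_*-\zeta)/\al}\log n\big)\Big).
$$
Since $\eps$ is arbitrary, the upper bounds in Theorem \ref{t2} follow.

\subsection{Completion of the proof}\label{s54}

Let $a$ satisfy Assumption \ref{A}, and put $\Psi(x)=\int_{x_0}^xdy/a(y)$. The process $\Psi(X)$ is the sum of $\theta t$ and its jumps. It jumps from $y=\Psi(x)$ to $y'=\Psi(x')$ with intensity
$$
\bar\sigma(y)^\al\,\Gamma(y,y')\,\frac{c_\al\,dy'}{|y'-y|^{1+\al}},\qquad\bar\sigma=\frac\sigma a\circ\Psi^{-1},\qquad\Gamma(y,y')=a(x)^\al a(x')\Big|\frac{y'-y}{x'-x}\Big|^{1+\al}.
$$
Here $|\log\Gamma|\le C\min\{1,|y'-y|\}$, and $\bar\sigma\in\Sigma(\zeta,M')$ with $M'$ depending only on $M$ and $a$.

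Let $P$ be the law of $\Psi(X)$ on $[0,1]$. Let $\bar P$ be the law of the solution started at $0$ with constant drift $\theta$ and scale $\bar\sigma$. By Girsanov's theorem for random measures \cite[Chapter III]{JS} and weak uniqueness, $dP/d\bar P$ is the stochastic exponential of the compensated jump integral of $\Gamma-1$. The same holds for $d\bar P/dP$ with $1/\Gamma$ in place of $\Gamma$. Both integrals have predictable brackets at most $C\int\min\{1,u^2\}\mu(du)$, so both densities have second moments at most $C$. Thus, for every event $E$,
\begin{equation}\label{contig}
c\,\bar P(E)^2\le P(E)\le C\,\bar P(E)^{1/2}.
\end{equation}
Applying our estimators to the sample $(\Psi(X_{k/n}))_k$, we obtain the upper bounds for general $a$.

We turn to the lower bounds. By reflection of the constant-drift model, we may assume that $\Theta$ contains positive numbers. Choose $b,d$ satisfying \eqref{bd} as follows.
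\begin{itemize}
\item If $0\in\overline\Theta$ and $\zeta<\al/4$, take $b<\min\{\frac{\al-4\zeta}{2\al(1+\gamma)},\frac{1-\al}\al\}$, $d<\gamma b$ and $\theta_n=n^{b+1-1/\al}$.
\item If $0\notin\overline\Theta$ and $\zeta<\zeta_*$, take $b=\frac{1-\al}\al$, $d<\min\{\frac{2(\zeta_*-\zeta)}\al,\gamma b\}$ and a constant $\theta_n\in\Theta$.
\end{itemize}
In both cases $\theta_n,\theta_n'\in\Theta$. In the constant-drift model, Theorem \ref{t3} gives, for every estimator and every event $G$ determined by the sample,
\begin{equation}\label{two}
\mathsf E\,\P^n_{\theta_n,\sigma_n}\Big(G,\ r_n|\hat\theta_n-\theta_n|\ge\frac{n^d}2\Big)+\P^n_{\theta_n',1}\Big(G,\ r_n|\hat\theta_n-\theta_n'|\ge\frac{n^d}2\Big)\ge\P^n_{\theta_n',1}(G)-o(1).
\end{equation}
The corresponding coefficients for $X$ are $a\cdot(\sigma_n\circ\Psi)$ and $a$. They belong to $\Sigma(\zeta,M)$ for large $n$. Take for $G$ the whole space and use \eqref{contig}. It follows that $n^{-d'}r_n$ is not attainable for $d'<d$. Letting $d$ approach its supremum completes the proofs of Theorems \ref{t1} and \ref{t2}.

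\begin{proof}[Proof of Corollary \ref{c1}]
Choose a vector $e$ with $e\cdot\mathbf a(x_0)>0$ and a bounded open interval $\Theta'$ with $\Theta'e\subset\Theta$. We can arrange that $0\notin\overline{\Theta'}$ in the first case, and $0\in\Theta'$ in the second. It suffices to treat the submodel with drift $\theta\,e\cdot\mathbf a$, $\theta\in\Theta'$.

The solutions of $\dot x=\theta\,e\cdot\mathbf a(x)$ started at $x_0$ cannot reach a zero of the Lipschitz function $e\cdot\mathbf a$. Hence there are compact intervals $I'\subset\operatorname{int}I$, with $e\cdot\mathbf a>0$ on $I$, such that these solutions stay in $\operatorname{int}I'$ for $t\le1$ and $\theta\in\overline{\Theta'}$. Let $a$ be the continuous function equal to $e\cdot\mathbf a$ on $I$ and constant on each side of $I$. It satisfies Assumption \ref{A} for large $M$.

Let $G$ be the event that all observations of $X$ lie in $I'$. The right-hand side of \eqref{two} is bounded away from $0$, because $Z$ stays in any neighbourhood of $0$ on $[0,1]$ with positive probability. By \eqref{contig}, the required lower bound, with any smaller $d$, holds on $G$ in the model with drift $\theta a$.

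On $G$ the path can leave $I$ only by crossing the gap between $I'$ and $\R\setminus I$ twice within one sampling interval. By the strong Markov property, this has probability at most $n(C/n)^2\to0$. The two models coincide until the exit from $I$, so the bound holds in the original model as well.
\end{proof}

\appendix
\section{Properties of the transition density}\label{sA}

\begin{lem}\label{lA1}
For every real $s$, we have $\|\Lambda f\|_{(s)}\le C_s\|f\|_{(s+1)}$. Moreover, there is $\eps_0>0$ with the following property. Let $v_t(z)$ be smooth with bounded derivatives and $\sup_t\|v_t\|_{C^6}\le\eps_0$. Let $-5\le s\le s'\le5$ and $\|f_0\|_{(s)}<\infty$. Then the equation $\partial_tf_t=\Lambda((1+v_t)f_t)$ has a unique solution in $L^2([0,1];H^s)$ with initial value $f_0$, and
$$
\sup_{0\le t\le1}\|f_t\|_{(s)}\le C\|f_0\|_{(s)},\qquad\sup_{t_0\le t\le1}\|f_t\|_{(s')}\le C_{t_0}\|f_0\|_{(s)},\quad t_0>0.
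$$
The constants do not depend on $v$.
\end{lem}

The lemma applies to $T_t$, for which $v=0$. It also applies to the law of $U_t$ in \eqref{fwd}, since probability measures form a bounded subset of $H^{-1}$.

\begin{proof}
We have $\varrho\Lambda\varrho^{-1}=\Lambda+\mathsf K$, where
$$
\mathsf KF(z)=\int\mathsf k(z,u)F(z+u)\mu(du),\qquad\mathsf k(z,u)=\frac{\varrho(z)}{\varrho(z+u)}-1.
$$
For $j\ge0$, $|\partial_z^j\mathsf k|$ is at most $C_j|u|$ when $|u|\le1$, and at most $C_j(1+\varrho(z)/\varrho(z+u))$ otherwise. By the Cauchy--Schwarz inequality,
$$
\big(\varrho\cdot p*(|F|/\varrho)\big)^2\le\varrho^2\,(p*\varrho^{-2})\,(p*|F|^2)\le C\,p*|F|^2.
$$
Hence $\mathsf K$ and its repeated commutators with $\partial_z$ are bounded on $L^2$. Therefore $\mathsf K$ is bounded on $H^s$ for integer $s$, and by interpolation for all $s$. The first claim follows.

Put $\mathcal A_t=(\Lambda+\mathsf K)(1+v_t)$. For $|s|\le6$, multiplication by $v_t$ has norm at most $C\eps_0$ on $H^s$. Thus, for small $\eps_0$,
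$$
\langle\mathcal A_tF,F\rangle_{H^s}\le-\tfrac12\|F\|^2_{H^{s+\al/2}}+C\|F\|_{H^s}^2,\qquad-6\le s\le5.
$$
We apply Lions' theorem \cite[Theorem 10.9]{Bre} to the triple $H^{s+\al/2}\subset H^s\subset H^{s-\al/2}$. It states that, under this inequality, the problem $\partial_tF=\mathcal A_tF$, $F_0=\varrho f_0$, has a unique solution in $L^2([0,1];H^{s+\al/2})$, and that this solution is continuous in $H^s$. By Gronwall's lemma,
$$
\sup_t\|F_t\|_{H^s}^2+\int_0^1\|F_t\|_{H^{s+\al/2}}^2dt\le C\|F_0\|_{H^s}^2.
$$
Every interval of length $\delta$ thus contains a time at which $\|F_t\|_{H^{s+\al/2}}\le C\delta^{-1/2}\|F_0\|_{H^s}$. Restarting at such times finitely often gives the bound in $H^{s'}$.

Finally, $f=F/\varrho$ solves the original equation. Its uniqueness in $L^2([0,1];H^s)$ is Lions' theorem with $\mathsf K=0$ and with $s-\al/2$ in place of $s$.
\end{proof}

Call a bounded function $h>0$ \emph{tame} if $h(y)\le Ch(y')$ whenever $|y-y'|\le1$. The functions $p$, $W_\iota$ and $W_\iota^*$ are tame, with a common constant.

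\begin{lem}\label{lA2}
Let $W,W^*$ be tame, and let $|w^{(i)}|\le W$ and $|\bar w^{(i+1)}|\le W^*$ for $0\le i\le2$. Let $\nu=\frac13(\delta_0+\delta_1+\mathrm{Leb}_{[0,1]})$. Then $\int\mathcal L[w]=0$, and
\begin{align}
|\mathcal L[w](z)|&\le C\int\nu(dt)\int p(u)W(x+\vt t+u)p(z-u)\,du,\label{Lb}\\
|\mathcal Q[w,\bar w](z)|&\le C\int_0^\vt\!dy\iint p(u')W^*(x+y+u')\,p(u-u')W(x+y+u)\,p(z-u)\,du\,du'.\label{Qb}
\end{align}
\end{lem}

\begin{proof}
Products of tame functions are tame. If $h$ is tame, then so is $p*h$, and $h\le Cp*h$. Splitting $\mu$ at $|u|=1$, we obtain for tame $h$ the rule
\begin{equation}\label{rule}
|F|+|F'|\le h\quad\Longrightarrow\quad|\Lambda F|\le C\,p*h.
\end{equation}
We also have $p_t*p\le Cp$ for $t\in[0,1]$, and $|\partial^i\Lambda^jp_t|\le C_{ij}\,p$ for $t\in[1/2,1]$. Write $W_t=W(x+\vt t+\cdot)$, and define $W_t^*$ in the same way.

Each term of \eqref{L} has the form $T_{1-t}\Lambda^i(w_t\Lambda^jp_t)$ with $i+j\le2$; the first two terms correspond to $t=1$ and $t=0$. For $t\ge1/2$, the rule \eqref{rule} bounds such a term by $Cp*(W_tp)$. For $t<1/2$, we use the symmetry of $\Lambda$ to write its value at $z$ as
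$$
\int\Lambda^j\big[w_t\cdot\Lambda^ip_{1-t}(z-\cdot)\big](u)\,p_t(du).
$$
By \eqref{rule}, this is at most $C\int(p_t*p)(u)W_t(u)p(z-u)du$ in absolute value. This proves \eqref{Lb}.

For $t\ge1/2$, two applications of \eqref{rule} bound the integrand in \eqref{Q} by $Cp*\big(W_t\cdot p*(W_t^*p)\big)$. For $t<1/2$, its value at $z$ is
$$
\int\bar w_t'\,\Lambda\big[w_t\cdot\Lambda p_{1-t}(z-\cdot)\big]\,p_t.
$$
This is bounded by $C\int h\,p_t$, with the tame function $h=W_t^*\cdot p*(W_t\,p(z-\cdot))$. Since $\int h\,p_t\le C\int(p*h)p_t\le C\int h\,p$, the substitution $y=\vt t$ gives \eqref{Qb}.

Finally, the operator $f\mapsto\Lambda(w_tf)-w_t\Lambda f$ is bounded on $L^1$, because $\int\min\{1,|u|\}\mu(du)<\infty$. Hence $\mathcal L[w]=\Lambda G$ with $G\in L^1$. The Fourier transform of the integrable function $\mathcal L[w]$ therefore vanishes at $0$.
\end{proof}

\end{document}
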